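# Dimension-Free Iteration Counts via Curvature Integrals in SDP and Symmetric Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kakihara, Ohara and Tsuchiya proved that, for a fixed SDP or symmetric cone program and a fixed range of duality gaps, the Mizuno-Todd-Ye predictor-corrector (MTY-PC) algorithm with opening $\beta$ takes $(1+o(1))I/\sqrt\beta$ iterations as $\beta\to0$. Here $I>0$ is the curvature integral of the central path. We replace this limit by a two-sided estimate whose constant is absolute. It holds for every $\beta\in(0,1/2]$, every primal-dual strictly feasible symmetric cone program and every choice of Monteiro-Zhang directions. The estimate contains an explicit boundary term. For a fixed problem and range with $I>0$, it gives the iteration count as the ceiling of a quantity known to within $O(\sqrt\beta)$. If the corrector is exact or is one Nesterov-Todd step, the count is also asymptotic to $I/\sqrt\beta$ at a *fixed* opening, provided that $I\to\infty$ and the curvature is increasingly large and spread over many eigenvalues. Examples in LP and SDP attain the main error terms up to constant factors.

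**Keywords:** interior-point methods, predictor-corrector algorithms, iteration complexities, curvature, semidefinite programming, symmetric cone programs

## 1 Introduction

Let $\Omega$ be the cone of squares of a Euclidean Jordan algebra of rank $r$ with identity $e$. We study the primal problem

$$(P)\qquad \min_x\ \langle c,x\rangle\quad\text{s.t.}\quad \mathcal Ax=b,\quad x\in\Omega,$$

together with its dual

$$(D)\qquad \max_{y,s}\ b^Ty\quad\text{s.t.}\quad \mathcal A^*y+s=c,\quad s\in\Omega.$$

LP and SDP are special cases. We assume throughout that both problems are strictly feasible. For each $\nu>0$ there is then exactly one strictly feasible pair $(x_\nu,s_\nu)$ with $x_\nu\circ s_\nu=\nu e$, and these pairs form the central path. The MTY-PC algorithm [7] follows the path within a neighborhood of opening $\beta$. We ask how precisely the geometry of the path determines the number $\#$ of iterations that reduce the normalized duality gap from $\nu_i$ to $\nu_f$.

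Karmarkar [6] first connected curvature with the complexity of interior-point methods. For LP, Sonnevend, Stoer and Zhao [15] and Zhao and Stoer [18] introduced the curvature integral $I$ and used it to bound iteration counts from above. Zhao [17] obtained two-sided bounds, as did Zhao and Zhu [19] for linear complementarity problems. These results leave constant factors undetermined. Monteiro and Tsuchiya [9] found the exact factor for LP in the limit:

$$\lim_{\beta\downarrow0}\sqrt\beta\,\#/I=1.\tag{1}$$

Kakihara, Ohara and Tsuchiya [4, Theorems 3.7 and 5.11] proved (1) for SDP and symmetric cone programs, and theirs is the closest earlier result. Their proof uses compactness and a continuous choice of scaling. Its constants depend on the data, the dimension, the scaling and the range of gaps, so it gives no guarantee at a prescribed opening. Their experiments nevertheless show good agreement with (1) on large problems for openings up to $1/2$.

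We prove an estimate that has none of these dependencies. Write $t=-\log\nu$, $I=\int_{t_i}^{t_f}\sqrt\kappa\,dt$ and $T=t_f-t_i$. Theorem 3.5 states that, for every $\beta\le1/2$,

$$\#\ =\ \frac I{\sqrt\beta}+\frac14\log\frac{\kappa(t_i)+\beta}{\kappa(t_f)+\beta}+\vartheta+O(R+\sqrt\beta I),\qquad 0\le\vartheta\le1.$$

The implied constant is absolute, and $R\le T+4\sqrt\beta I$ is an explicit integral along the path. This improves on (1) in three ways, which to our knowledge are new for LP as well.

* The limit (1) remains true when the problem, its dimension and the range vary with $\beta$, provided that $\sqrt\beta(1+T)/I\to0$.
* The term following $I/\sqrt\beta$ is identified. For a fixed problem and range with $I>0$, only rounding and an error $O(\sqrt\beta)$ remain.
* If the corrector is exact or is a single Nesterov-Todd step, the term $\sqrt\beta I$ can be replaced by $\beta$. This yields a sufficient condition for $\sqrt\beta\,\#/I\to1$ at a fixed opening.

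The information-geometric meaning of $I$ is developed in [13, 5]. Mut and Terlaky [11] used redundant constraints to construct hard LP instances, and our first example uses the same device. Dadush, Ma, Natura and Végh [1] bound the iterations of a different LP algorithm by straight line complexity.

Section 2 describes the algorithm. Section 3 proves the estimates for general symmetric cones, so that SDP needs no separate treatment. Section 4 gives the examples, and Section 5 concludes.

## 2 Primal-Dual Algorithms in Symmetric Cone Programs

Let $V$ be the Jordan algebra, with inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$ and norm $\|\cdot\|$. Let $\|a\|_\infty$ be the largest absolute eigenvalue of $a$. Put

$$L_ab=a\circ b,\qquad \{a,b,c\}=(L_{a\circ b}+L_aL_b-L_bL_a)c,\qquad Q_ab=\{a,b,a\}.$$

The triple product is symmetric in its outer arguments. In SDP, $\{A,B,C\}=(ABC+CBA)/2$, and the two norms are the Frobenius and spectral norms.

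Let $G$ be the automorphism group of $\Omega$. We use the following known facts; see [2, 14] for the first three.

**(F1)** The group $G$ is closed under adjoints, and its Lie algebra contains every $L_a$. Its elements fixing $e$ are Jordan automorphisms. For $g\in G$ and interior $x$, we have $(gx)^{-1}=g^{-*}x^{-1}$ and $g\{a,b,c\}=\{ga,g^{-*}b,gc\}$.

**(F2)** For interior $x,s$, the elements $Q_{x^{1/2}}s$ and $Q_{s^{1/2}}x$ have the same eigenvalues. These are unchanged by the scaling $(x,s)\mapsto(gx,g^{-*}s)$.

**(F3)** A spectral decomposition $q=\sum q_ie_i$ gives an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. On $V_{ij}$, the operators $L_q$ and $Q_q$ multiply by $(q_i+q_j)/2$ and $q_iq_j$. If $e_i\circ h=0$, then $L_h$ and $L_{e_i}$ commute.

**(F4)** $\|\{a,b,c\}\|_\infty\le\|a\|_\infty\|b\|_\infty\|c\|_\infty$. This is the inequality of Friedman and Russo [3] for JB\*-triples, applied to the complexification of $V$ [16].

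Inequality (F4) remains true with $\|\cdot\|$ on the left and on any one factor on the right. Indeed, if $F$ is $\{a,b,\cdot\}$ or $\{a,\cdot,c\}$, then $F^*$ has the same form, and (F4) bounds the eigenvalues of $F^*F$. Since $Q_pa-a=\{p-e,a,p+e\}$, we obtain

$$\|a\circ b\|\le\|a\|_\infty\|b\|,\qquad 
\|Q_pa-a\|\le\|p+e\|_\infty\min\{\|p-e\|\|a\|_\infty,\ \|p-e\|_\infty\|a\|\}.\tag{2}$$

Let $\mathcal L=\ker\mathcal A$, so that feasible pairs differ by elements of $\mathcal L\times\mathcal L^\perp$. From here on the letters $b,c,y$ are free for other uses. Define

$$\mu(x,s)=\langle x,s\rangle/r,\qquad d(x,s)=\|Q_{x^{1/2}}s/\mu-e\|,$$

and let $\mathcal N(\beta)$ be the set of strictly feasible pairs with $d\le\beta$. By (F3), $Q_x\preceq L_x^2$. Since $Q_{x^{1/2}}s$ and $x\circ s$ have equal traces, this gives

$$\mu\,d(x,s)\le\|x\circ s-\mu e\|.\tag{3}$$

On $\mathcal N(1/2)$ we have $\det x\det s\ge(\mu/2)^r$. Hence a limit of such pairs with positive gap is still interior.

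The Monteiro-Zhang (MZ) direction [10] with scaling $g\in G$ is the solution $(\Delta x,\Delta s)\in\mathcal L\times\mathcal L^\perp$ of

$$g\Delta x\circ g^{-*}s+gx\circ g^{-*}\Delta s=\gamma\mu e-gx\circ g^{-*}s.\tag{4}$$

A predictor has $\gamma=0$, and a predictor step of size $\alpha$ multiplies the gap by $1-\alpha$. A centering step has $\gamma=1$ and preserves the gap. The Nesterov-Todd (NT) direction [12] uses the positive definite self-adjoint $g\in G$ with $gx=g^{-1}s$.

**MTY-PC algorithm.** Fix $\beta\in(0,1/2]$ and a pair $(x^0,s^0)\in\mathcal N(\beta^2)$ with gap $\mu_0=\nu_i>\nu_f>0$. While $\mu_k>\nu_f$:

1. Choose any $g\in G$ and compute the predictor direction (4) at $(x^k,s^k)$.
2. Take the largest step $\alpha_k\le1-\nu_f/\mu_k$ whose entire segment lies in $\mathcal N(\beta)$.
3. Move to any $(x^{k+1},s^{k+1})\in\mathcal N(\beta^2)$ with gap $\mu_{k+1}=(1-\alpha_k)\mu_k$.

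This is the algorithm of [4] with the last step truncated at $\nu_f$, which does not change $\#$. Lemma 3.9 shows that the direction exists.

The corrector in step 3 is *exact* if it returns to the central path. The *NT corrector* is one full NT centering step, and Lemma 3.4 verifies that it is admissible. A predictor step is *complete* if it ends with $d=\beta$. Every step except possibly the last is complete.

Throughout, $C$ denotes a positive absolute constant that may change from line to line. The symbol $O(\varepsilon)$ denotes a scalar or vector of norm at most $C\varepsilon$, or an operator with this bound on its induced norm.

## 3 Curvature Integrals and Iteration Counts

A *frame* at $t=-\log\nu$ is an element $g\in G$ with $gx_\nu=e$. Dots denote $d/d\nu$ and primes denote $d/dt$. In a frame $g$, let $P$ be the orthogonal projection onto $g\mathcal L$, and put

$$u=\nu g\dot x_\nu,\qquad v=g^{-*}\dot s_\nu,\qquad w=u\circ v,\qquad J=P-P^\perp.$$

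By (F1), the following functions of $t$ do not depend on the frame:

$$\kappa=\|w\|,\qquad \omega=\max\{\|w\|_\infty,\|Jw\|_\infty\},\qquad m=\sqrt{1+4\omega},\qquad M=\|u-v\|_\infty.$$

Since $J$ is orthogonal, $\omega\le\kappa$. The ratio $\omega/\kappa$ is small when $w$ and $Jw$ are spread over many eigenvalues. The frame $Q_{x_\nu^{-1/2}}$ shows that

$$I:=\int_{t_i}^{t_f}\sqrt\kappa\,dt=\int_{\nu_f}^{\nu_i}\|Q_{x^{-1/2}}\dot x\circ Q_{s^{-1/2}}\dot s\|^{1/2}\,d\nu$$

is the curvature integral $I_{PD}$ of [4]. Our estimate of $\#$ and its remainder are

$$\Phi=\frac I{\sqrt\beta}+\frac14\log\frac{\kappa(t_i)+\beta}{\kappa(t_f)+\beta},\qquad 
R=\int_{t_i}^{t_f}(1+4\omega)\sqrt{\frac\beta{\kappa+\beta}}\,dt\ \le\ T+4\sqrt\beta I.\tag{5}$$

For a run of the algorithm, write $t_k=-\log\mu_k$, $\tau_k=t_{k+1}-t_k$ and $\delta_k=d(x^k,s^k)$. Let $I_k,\Phi_k,R_k$ be the quantities above for the interval $[t_k,t_{k+1}]$. All three are additive over intervals.

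The proof proceeds as follows. Theorem 3.1 treats the idealized algorithm with explicit constants. Theorem 3.3 treats an arbitrary corrector and isolates the effect of the centering errors $\delta_k$. Lemma 3.4 bounds these errors for the NT corrector, and Theorem 3.5 combines the results. Three auxiliary lemmas close the section; they depend only on Section 2 and Lemma 3.2(i).

**Theorem 3.1.** *[Idealized algorithm] Let $\beta\in(0,1/2]$. If the algorithm starts on the central path and uses the exact corrector, then*

$$\frac{I-\sqrt\beta\,T/2}{-\log(1-\sqrt\beta)}\ \le\ \#\ \le\ 1+\frac{I+\sqrt\beta\,T/2}{\log(1+\sqrt\beta)}.$$

We first fix a normalization and bound the variation of the curvature.

**Definition 3.1.** To *normalize* a strictly feasible pair, scale the problem by an element of $G$ and multiply the dual variables by a positive constant so that $x=e$ and $\mu=1$. Write $s=e+\phi$ and $\delta=\|\phi\|=d(x,s)$. Write the central pair with the same gap as $(y,y^{-1})$, and take $u,v,w,P$ in the frame $Q_{y^{-1/2}}$.

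Normalization preserves the MZ family. Up to a shift of $t$, it also preserves $\kappa,\omega,m$ and $M$.

The next lemma differentiates the projection along the path. In LP this technique goes back to [15, 18].

**Lemma 3.2.**

*(i) We have $u=Pe$, $v=P^\perp e$, $\kappa\le r/2$ and $1\le M\le m$. Also $\|u\|_\infty,\|v\|_\infty\le M$.*

*(ii) Either $\kappa\equiv0$, or $\kappa>0$ everywhere and $|(\log\kappa)'|\le m$, $|(\log\kappa)''|\le4m^2$.*

*(iii) On any interval, $M$ varies by at most $\frac12\int m^2dt$. Any frame extends to a smooth family of frames in which $\|(Pw)'\|,\|(P^\perp w)'\|\le2m\kappa$.*

*Proof.* Differentiating $s_\nu=\nu x_\nu^{-1}$ gives $u+v=e$. Since $u\in g\mathcal L$ and $v\in(g\mathcal L)^\perp$, we have $u=Pe$ and $v=P^\perp e$. Thus $\kappa\le\|u\|\|v\|\le r/2$. The element $z=u-v=Je$ satisfies $\|z\|^2=r$ and $z^2=e-4w$, and $u,v=(e\pm z)/2$. This proves (i).

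Starting from the given frame, solve $g'=L_{Pe}\,g$, where $P$ projects onto $g\mathcal L$. The solution exists for all $t$ because $\|Pe\|\le\sqrt r$, and it stays in $G$ by (F1). The interior points $x=g^{-1}e$ and $s=\nu g^*e$ satisfy

$$s=\nu x^{-1},\qquad x'=-g^{-1}Pe\in\mathcal L,\qquad s'=-\nu g^*P^\perp e\in\mathcal L^\perp.$$

They therefore trace the central path, and each $g(t)$ is a frame.

Differentiating $Pga=ga$ for $a\in\mathcal L$ gives $P'P=P^\perp L_uP$. Hence

$$P'=P^\perp L_uP+PL_uP^\perp=\tfrac12(P^\perp L_zP+PL_zP^\perp),\qquad\|P'\|\le m/2.$$

Using $u^2=u-w$, we find

$$u'=P'e=Jw,\qquad z'=2Jw,\qquad w'=-z\circ Jw.$$

Thus $\|z'\|_\infty\le2\omega\le m^2/2$ and $\|w'\|\le m\kappa$. This proves (iii). By Gronwall's inequality it also proves the dichotomy in (ii), and the first derivative bound follows. Finally,

$$w''=-2(Jw)^2-z\circ J'w-z\circ Jw',\qquad \|w''\|\le(2\omega+2m^2)\kappa\le\tfrac52m^2\kappa.$$

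The second bound now follows from

$$(\log\kappa)''=\frac{\langle w,w''\rangle}{\kappa^2}+\left(\frac{\|w'\|^2}{\kappa^2}-\frac{2\langle w,w'\rangle^2}{\kappa^4}\right),$$

because the parenthesis lies in $[-m^2,m^2]$. □

*Proof of Theorem 3.1.* If $\kappa\equiv0$, then $I=0$, and $\#=1$ by Lemma 3.9. Otherwise define $\theta(t)>0$ by $\sqrt\kappa=1/(2\sinh(\theta/2))$. Then $(\log\kappa)'=-\sqrt{1+4\kappa}\,\theta'$, so Lemma 3.2 gives $|\theta'|\le1$.

Consider step $k$, and put $\theta_k=\theta(t_k)$ and $\rho=\sinh(\tau_k/2)/\sinh(\theta_k/2)$. We have

$$\alpha_k^2/(1-\alpha_k)=4\sinh^2(\tau_k/2).\tag{6}$$

By Lemma 3.9, the step therefore ends with $d=\rho^2$. Thus $\rho\le\sqrt\beta$, with equality for a complete step. In particular $\tau_k<\theta_k$, and $F_+\le I_k\le F_-$, where

$$F_\pm=\int_0^{\tau_k}\frac{d\xi}{2\sinh((\theta_k\pm\xi)/2)}
=\int_0^\rho\left(1\mp p\,\frac{\cosh(\theta_k/2)}{\cosh(\xi/2)}\right)\frac{dp}{1-p^2}.$$

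Here we substituted $p=\sinh(\xi/2)/\sinh(\theta_k/2)$ and used $\cosh^2(\xi/2)-p^2\cosh^2(\theta_k/2)=1-p^2$.

The quotient of hyperbolic cosines is at most $1+\sinh(\theta_k/2)/\cosh(\xi/2)=1+\frac12\,d\xi/dp$. Also $1/(1-p^2)\le2$, and $\int_0^{\tau_k}p\,d\xi\le\rho\tau_k/2$ by convexity. Consequently

$$\log(1+\rho)-\rho\tau_k/2\ \le\ I_k\ \le\ -\log(1-\rho)+\rho\tau_k/2.$$

Sum the left inequality over the complete steps and the right inequality over all steps. □

We now allow inexact centering and extract the boundary term. It arises from the trapezoidal rule, in the same way as the first correction in the usual error analysis of Euler's method.

**Theorem 3.3.** *[Generic algorithm] Let $\beta\in(0,1/2]$. Every run terminates, and $\Phi-CE\le\#\le\Phi+1+CE$, where*

$$E=R+\min\Big\{\sqrt\beta I,\ \beta^{-1}\sum_{k<\#}\delta_k\Big\}.$$

*Proof.* Fix a step and drop the index from $\alpha_k,\tau_k,\delta_k$. We have $\tau>0$ because $\delta<\beta$. Unmarked integrals are over $[t_k,t_{k+1}]$. Put

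$$\sigma=\Big(\tau\int m^2dt\Big)^{1/2}.$$

Call the step *short* if $\sigma\le\sigma_0$ and *long* otherwise. Here $\sigma_0\le1$ is a sufficiently small absolute constant. The constants in the estimates for short steps do not depend on it.

Lemma 3.8 gives, throughout the step,

$$\kappa\le\frac{C\beta}{\min\{\tau,1\}^2},\qquad\text{and hence}\qquad \min\{\tau,1\}\int m^2dt\le CR_k.\tag{7}$$

*i) Long steps.* By (7), $\max\{1,\tau\}\le CR_k$. By (7) and Lemma 3.2,

$$|\Phi_k|\le\int\big(\sqrt{\kappa/\beta}+m/4\big)dt\le C\max\{1,\tau\}.$$

Therefore $\Phi_k=1+O(R_k)$.

*ii) The length of a short step.* Cauchy-Schwarz, (7) and Lemma 3.2(iii) give

$$\tau\le\tau\min m\le\int m\,dt\le\sigma,\qquad \sigma^2\le CR_k,\qquad \alpha M(t_k)\le\sigma+\sigma^2/2\le2\sigma.\tag{8}$$

By Lemma 3.9 and (6), the value of $d$ at the end of the step differs from $4\sinh^2(\tau/2)\kappa(t_k)$ by at most $(1+C\sigma)\delta\le\frac32\delta\le\frac34\beta$. Put $p=\tau\sqrt{\kappa(t_k)/\beta}$. Every short step thus satisfies

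$$p\le1+C\delta/\beta,\tag{9}$$

and every complete short step satisfies

$$p\ge1/3,\qquad p=1+O(\sigma^2+\delta/\beta).\tag{10}$$

*iii) The integral over a short step.* Suppose first that $p\ge1/3$. Put $f(t)=\frac12\log(\kappa(t)/\kappa(t_k))$ and $D=f(t_{k+1})/2$. By Lemma 3.2, $|f|\le\sigma/2$ and $\tau\int|f''|dt\le2\sigma^2$. The trapezoidal rule gives $\tau^{-1}\int f\,dt=D+O(\sigma^2)$. Hence

$$\frac{I_k}{\sqrt\beta}=\frac p\tau\int\exp(f)\,dt=p(1+D)+O(\sigma^2).$$

Since $p\ge1/3$, we have $\beta/\kappa\le C\tau^2$ throughout the step. The derivatives of $\log\kappa$ and $\log(\kappa+\beta)$ therefore differ by at most $C\tau^2m$. It follows that the boundary term in $\Phi_k$ is $-D+O(\sigma^2)$, so

$$\Phi_k=1+(p-1)(1+D)+O(\sigma^2).\tag{11}$$

Such a step also has $\sqrt\beta\le CI_k$, which gives $\delta/\beta\le\beta\le C\sqrt\beta I_k$.

If instead $p<1/3$, then $\Phi_k\le\frac13\exp(\sigma/2)+\sigma/4\le1$.

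*iv) Summation.* Put $E_k=R_k+\min\{\sqrt\beta I_k,\delta_k/\beta\}$. Parts i)–iii) show that

$$\Phi_k\le1+CE_k\ \text{ for every step},\qquad \Phi_k\ge1-CE_k\ \text{ for every complete step}.$$

The partial sums of $\Phi_k$ and $E_k$ are bounded, since $[t_i,t_f]$ is compact. The run therefore terminates.

For the last step we use $\Phi_k\ge-R_k$. This follows by integrating

$$\sqrt{\frac\kappa\beta}+m^2\sqrt{\frac\beta{\kappa+\beta}}\ \ge\ 2m\Big(\frac\kappa{\kappa+\beta}\Big)^{1/4}\ \ge\ |(\log(\kappa+\beta))'|.$$

Summing over all steps gives $\#-1-CE\le\Phi\le\#+CE$. □

The next lemma charges the centering errors of the NT corrector to $R$. Its first assertion is the classical corrector estimate.

**Lemma 3.4.** *Let $\beta\in(0,1/2]$. The NT corrector maps $\mathcal N(\beta)$ into $\mathcal N(\beta^2)$. When it is used in step 3,*

$$\delta_{k+1}\le\tfrac12\delta_k+C\beta R_k.$$

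*Proof.* Normalize $(x^k,s^k)$. Let $(\bar x,\bar s)$ be the predicted pair, with gap $\bar\mu=1-\alpha$. Its NT scaling $H$ satisfies

$$H^2=\bar\mu\,Q_{\bar x^{-1/2}}Q_fQ_{\bar x^{-1/2}},\qquad f=(Q_{\bar x^{1/2}}\bar s/\bar\mu)^{1/2},\qquad\|f-e\|\le\beta.\tag{12}$$

Put $\lambda=H\bar x=H^{-1}\bar s$. The scaled centering directions $a\in H\mathcal L$ and $b\in H^{-1}\mathcal L^\perp$ are orthogonal, and

$$a+b=\bar\mu\lambda^{-1}-\lambda=H^{-1}(\bar\mu\bar x^{-1}-\bar s),\qquad \|a\|^2+\|b\|^2\le\frac{\bar\mu\beta^2}{1-\beta}\le2\bar\mu\beta^2.\tag{13}$$

For $0\le\gamma\le1$, the vector

$$(\lambda+\gamma a)\circ(\lambda+\gamma b)-\bar\mu e=(1-\gamma)(\lambda^2-\bar\mu e)+\gamma^2a\circ b$$

has norm at most $\beta\bar\mu$. By (3) and continuity, the step stays interior and

$$\delta_{k+1}\le\|a\circ b\|/\bar\mu\le\beta^2.$$

This argument applies to any pair in $\mathcal N(\beta)$, so it proves the first assertion. It also proves the second for long predictor steps, because they satisfy $1\le CR_k$.

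Now let the predictor step be short, with $\sigma$ as in the preceding proof. Extend the frame at $t_k$ as in Lemma 3.2(iii), and let $t^*$ minimize $m$ on the step. Put

$$\xi=\alpha^2(Pw)(t^*),\qquad \eta=\alpha^2(P^\perp w)(t^*).$$

Since $Pw$ and $P^\perp w$ equal $(w\pm Jw)/2$, (7), (8) and Lemma 3.2(iii) give

$$\|\xi\|,\|\eta\|\le C\beta,\qquad\|\xi\|_\infty,\|\eta\|_\infty\le\sigma^2,\tag{14}$$

$$\alpha^2(Pw)(t_k)=\xi+O(\sigma\beta),\qquad\alpha^2(P^\perp w)(t_k)=\eta+O(\sigma\beta).\tag{15}$$

Say that an operator of norm at most $C$ *nearly fixes* $\xi,\eta$ if it moves each of them by $O(\sigma\beta)$. A product of boundedly many such operators has the same property. By (2), (14) and Lemma 3.7, the operators $Q_{y^{\pm1/2}}$ and $Q_f$ nearly fix $\xi,\eta$. So do $Q_{\bar x^{-1/2}}$ and multiplication by $\bar\mu$, since $\|\bar x-e\|_\infty\le C\sigma$ by Lemma 3.9 and $\alpha\le\sigma$.

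By (12), $H^2$ nearly fixes $\xi,\eta$, and

$$\|H^{-1}\|^2\le(1+C\sigma)/(1-\beta)\le5/2.$$

The identities $H-\mathrm{Id}=(H+\mathrm{Id})^{-1}(H^2-\mathrm{Id})$ and $H^{-1}-\mathrm{Id}=-H^{-1}(H-\mathrm{Id})$ show that $H^{\pm1}$ nearly fix $\xi,\eta$ as well.

From now on $u,v,w,P$ are evaluated at $t_k$. We have $Q_{y^{1/2}}Pw\in\mathcal L$ and $Q_{y^{-1/2}}P^\perp w\in\mathcal L^\perp$. By (15), $\xi$ therefore lies within $C\sigma\beta$ of $H\mathcal L$, and $\eta$ lies within $C\sigma\beta$ of its orthogonal complement.

In the associative algebra generated by $e$ and $u$,

$$(e-\alpha v)-\bar\mu(e-\alpha u)^{-1}=\alpha^2w\circ(e-\alpha u)^{-1}=\alpha^2w+O(\sigma\beta).$$

Inversion has derivative $-Q_x^{-1}$, so it is $4$-Lipschitz on $\{x\succeq e/2\}$. Lemma 3.9 and (15) now give $\bar s-\bar\mu\bar x^{-1}=\phi+\xi+\eta+O(\sigma\beta)$. By (13),

$$(a+\xi)+(b+\eta)=-H^{-1}\phi+O(\sigma\beta).$$

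The two summands lie within $C\sigma\beta$ of orthogonal subspaces. Therefore

$$\|a+\xi\|^2+\|b+\eta\|^2\le\big(\sqrt{5/2}\,\delta_k+C\sigma\beta\big)^2\le3\delta_k^2+C\sigma^2\beta^2.$$

Write $a\circ b=(a+\xi)\circ(b+\eta)-\xi\circ(b+\eta)-a\circ\eta$. By (2), (13) and (14), its norm is at most $\frac32\delta_k^2+C\sigma^2\beta$. Since $\bar\mu\ge3/4$, we obtain $\delta_{k+1}\le2\delta_k^2+C\sigma^2\beta$. The lemma follows from $\delta_k\le1/4$ and (8). □

We can now state the main result.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Take any primal-dual strictly feasible symmetric cone program, any $\nu_i>\nu_f>0$ and any $\beta\in(0,1/2]$. Every run of the MTY-PC algorithm started in $\mathcal N(\beta^2)$, with arbitrary MZ predictor directions, satisfies*

$$\Phi-C\mathcal E\ \le\ \#\ \le\ \Phi+1+C\mathcal E,$$

*where $\Phi$ and $R$ are given by (5), and*

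*(a) $\mathcal E=R+\sqrt\beta I$ for an arbitrary corrector;*

*(b) $\mathcal E=R+\delta_0/\beta\le R+\beta$ for the exact corrector or the NT corrector.*

*In particular, for an arbitrary corrector,*

$$\Big|\#-\frac I{\sqrt\beta}\Big|\ \le\ C\Big(\sqrt\beta I+\log\frac{\nu_i}{\nu_f}\Big)+\frac14\log(1+2r)+1.\tag{16}$$

*Proof.* Part (a) is contained in Theorem 3.3. For the NT corrector, summing Lemma 3.4 gives $\sum_{k<\#}\delta_k\le2\delta_0+C\beta R$. The same bound is trivial for the exact corrector. Theorem 3.3 then gives (b).

By Lemma 3.2,

$$\left|\Big(\log\frac{\kappa+\beta}{1+4\kappa}\Big)'\right|=\frac{|1-4\beta|\,|\kappa'|}{(\kappa+\beta)(1+4\kappa)}\le1,\qquad 1\le1+4\kappa\le1+2r.$$

Hence $|\Phi-I/\sqrt\beta|\le\frac14T+\frac14\log(1+2r)$. Together with (a) and (5), this proves (16). □

**Corollary 3.6.** *In the setting of Theorem 3.5, suppose that $I>0$.*

*(i) For a fixed problem and range,*

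$$\#=\left\lceil\frac I{\sqrt\beta}+\frac14\log\frac{\kappa(t_i)}{\kappa(t_f)}+\varepsilon\right\rceil\quad\text{for some }|\varepsilon|\le C'\sqrt\beta,$$

*where $C'$ depends only on the problem and the range.*

*(ii) For all problems and ranges,*

$$|\sqrt\beta\,\#/I-1|\le C\sqrt\beta\,\big(1+(1+T)/I\big).$$

*(iii) Let $\chi^2=I^{-1}\int_{t_i}^{t_f}(1+4\omega)\kappa^{-1/2}dt$. For the exact corrector or the NT corrector,*

$$|\sqrt\beta\,\#/I-1|\le C\big(\sqrt\beta\,\chi+\beta\chi^2+\sqrt\beta/I\big).$$

*Thus $\sqrt\beta\,\#/I\to1$ at any fixed $\beta\le1/2$ whenever $I\to\infty$ and $\chi\to0$.*

*Proof.* We have $R\le\sqrt\beta\chi^2I$. For a fixed problem and range, deleting $\beta$ from the boundary term changes it by at most $C'\beta$. This proves (i).

Next, $|\Phi-I/\sqrt\beta|\le\frac14\int_{t_i}^{t_f}m\,dt$. This integral is at most $T+2I$, which gives (ii) by Theorem 3.5(a). By Cauchy-Schwarz it is also at most $\chi I$, which gives (iii) by Theorem 3.5(b). □

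**Remark 3.1.** The number $\chi^2$ is the average of $(1+4\omega)/\kappa$ with weight $\sqrt\kappa\,dt$. It is small when the curvature is large and no single eigenvalue of $w$ or $Jw$ dominates. Part (iii) is therefore a possible explanation of the experiments in [4], although we have not measured $\chi$ on those instances. We have also not evaluated $C$; the bounds with numerical constants are those of Theorem 3.1.

It remains to prove the three auxiliary lemmas. The first is a standard proximity estimate.

**Lemma 3.7.** *For a normalized pair with $\delta\le1/2$, we have $\|y-e\|\le2\delta$ and $e/3\preceq y\preceq2e$. Consequently, for all $a\in V$,*

$$\|Q_{y^{\pm1/2}}a-a\|\le C\delta\|a\|_\infty.$$

*Proof.* Let $\rho=\|y-e\|$, and let $y_j$ be the eigenvalues of $y$. Feasibility gives $\langle y-e,y^{-1}-s\rangle=0$. Hence

$$\frac{\rho^2}{1+\rho}\le\sum_j\frac{(y_j-1)^2}{y_j}=\langle y-e,e-y^{-1}\rangle=-\langle y-e,\phi\rangle\le\rho\delta.$$

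Thus $\rho\le\delta/(1-\delta)\le2\delta\le1$, and $y\preceq2x$. Exchanging the primal and dual roles gives $y^{-1}\preceq2s\preceq3e$. The last assertion follows from (2). □

The second lemma shows that a segment in the neighborhood bounds the curvature along its entire length.

**Lemma 3.8.** *Let $\beta\le1/2$. Suppose that a line segment lies in $\mathcal N(\beta)$ and that $-\log\mu$ ranges on it over an interval of length $\tau>0$. Then $\kappa\le C\beta/\min\{\tau,1\}^2$ throughout that interval.*

*Proof.* Normalize an arbitrary point of the segment. Choose a subsegment starting there on which $\log\mu$ changes by $\pm\frac12\min\{\tau,1\}$. Write it as

$$x_\gamma=e+\gamma a,\qquad s_\gamma=e+\phi+\gamma b,\qquad\mu_\gamma=1+\gamma h,\qquad0\le\gamma\le1.$$

Then $\min\{\tau,1\}\le C|h|$ and $1/2\le\mu_\gamma\le2$.

At the midpoint, $x_{1/2}\succeq e/2$ and $e/4\preceq s_{1/2}\preceq3x_{1/2}^{-1}$. Thus $e/2\preceq x_\gamma\preceq12e$ for $\gamma\le1/2$, and $\|a\|_\infty\le C$. For these $\gamma$,

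$$x_\gamma\circ s_\gamma-\mu_\gamma e=x_\gamma\circ Q_{x_\gamma^{-1/2}}\big(Q_{x_\gamma^{1/2}}s_\gamma-\mu_\gamma e\big)=O(\beta).$$

The left side is the quadratic polynomial

$$\phi+\gamma(a+b-he+a\circ\phi)+\gamma^2a\circ b.$$

Interpolation at $0,\frac14,\frac12$ shows that its coefficients are $O(\beta)$. Therefore $a\circ b=O(\beta)$, $a+b=he+O(\beta)$ and $\|b\|_\infty\le C$.

By Lemma 3.7, $Q_{y^{-1/2}}a=a+O(\beta)$ and $Q_{y^{1/2}}b=b+O(\beta)$. These vectors lie in the ranges of $P$ and $P^\perp$, respectively. Projecting their sum gives $hu=a+O(\beta)$ and $hv=b+O(\beta)$. By (2), $h^2w=a\circ b+O(\beta)=O(\beta)$. □

The last lemma compares an MZ direction with the tangent of the central path, uniformly in the scaling. Scaling-independent estimates for this family in SDP originate with Monteiro [8].

**Lemma 3.9.** *At a normalized pair with $\delta\le1/4$, the predictor system (4) has a unique solution for every $g\in G$, and*

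$$\Delta x=-u+O(\delta M),\qquad\Delta s=-v+O(\delta M).$$

*If $\alpha\ge0$ and $\alpha M$ is below a sufficiently small absolute constant, then*

$$d(x+\alpha\Delta x,s+\alpha\Delta s)=\Big\|\phi+\frac{\alpha^2}{1-\alpha}w\Big\|+O(\alpha M\delta).\tag{17}$$

*If $\delta=0$, then (17) holds without error for every $\alpha<1$ at which the pair is interior.*

*Proof.* Put $q=g^*e\in\operatorname{int}\Omega$. By (F1), $g^*(ga\circ g^{-*}b)=\{q,a,b\}$. Applying $L_q^{-1}g^*$ to (4) gives

$$\Delta x+\Delta s+\Lambda\Delta x=-e-\phi,\qquad\Lambda a:=L_q^{-1}\{q,a,\phi\}.$$

We claim that, for every $q\in\operatorname{int}\Omega$,

$$\|\Lambda a\|\le2\delta\|a\|_\infty.\tag{18}$$

Write $q=\sum q_ie_i$ and $f_i=\{e_i,a,\phi\}$. If $e_i\circ h=0$, then $\langle f_i,h\rangle=\langle\phi,\{h,e_i,a\}\rangle=0$ by (F3). Thus $f_i$ has components only in Peirce spaces carrying the index $i$. It follows that

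$$(\Lambda a)_{ii}=(f_i)_{ii},\qquad(\Lambda a)_{ij}=2\,\frac{q_i(f_i)_{ij}+q_j(f_j)_{ij}}{q_i+q_j}\quad(i<j).$$

Averaging over independent uniform signs $\epsilon_i$, and using the mixed-norm form of (F4), we obtain

$$\|\Lambda a\|^2\le4\sum_i\|f_i\|^2=4\,\mathbb E\,\Big\|\Big\{\sum_i\epsilon_ie_i,a,\phi\Big\}\Big\|^2\le4\delta^2\|a\|_\infty^2.$$

This proves (18).

For $(a,b)\in\mathcal L\times\mathcal L^\perp$, orthogonality and (18) give $\|a+b+\Lambda a\|\ge\frac12\|a+b\|$. The system is therefore uniquely solvable. Apply this inequality to $a=\Delta x+Q_{y^{1/2}}u$ and $b=\Delta s+Q_{y^{-1/2}}v$. By Lemma 3.7 and (18),

$$a+b+\Lambda a=-\phi+(Q_{y^{1/2}}u-u)+(Q_{y^{-1/2}}v-v)+\Lambda Q_{y^{1/2}}u=O(\delta M).$$

This proves the estimates for the direction.

By (F2), on interior pairs the function $\|Q_{x^{1/2}}s-(1-\alpha)e\|$ is $\|x\|_\infty$-Lipschitz in $s$ and $\|s\|_\infty$-Lipschitz in $x$. For small $\alpha M$, replacing the predicted pair by $(e-\alpha u,e+\phi-\alpha v)$ therefore changes this function by $O(\alpha M\delta)$. Finally,

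$$Q_{(e-\alpha u)^{1/2}}(e+\phi-\alpha v)-(1-\alpha)e=\alpha^2w+Q_{(e-\alpha u)^{1/2}}\phi,$$

and the last term is $(1-\alpha)\phi+O(\alpha M\delta)$ by (2). Division by $1-\alpha$ gives (17). When $\delta=0$, the direction is exactly $(-u,-v)$ and no approximation is made. □

## 4 Examples in LP and SDP

In this section we test the error terms on two families whose central paths can be computed.

**Example 4.1 (a sharp turn in LP).** Minimize $x_1+\dots+x_N$ subject to $x_j+x_0=1$ for $1\le j\le N$ and $x\ge0$. Here $r=N+1$. On the central path, $a=x_1/x_0$ satisfies

$$\exp(t)=(1+a)(1/a-1/N).$$

The scaled subspace is spanned by $(-a,1,\dots,1)$. Since $u=Pe$ and $\operatorname{tr}w=0$,

$$u_0=-\frac{a(N-a)}{N+a^2},\qquad\kappa=|u_0(1-u_0)|\sqrt{1+1/N}.$$

Let $N\to\infty$. For $t>0$ we have $a\to1/(\exp(t)-1)$, and for $t<0$ we have $a/N\to1-\exp(t)$. In both cases $u_0\to-1/(\exp|t|-1)$. Hence the function $\theta$ from the proof of Theorem 3.1 tends to $|t|$. The convergence is uniform on bounded intervals because $|\theta'|\le1$.

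Fix $\beta$, put $\rho=\sqrt\beta$, and run the idealized algorithm on $[t_i,t_f]=[\varepsilon,1]$. The limiting recursion is

$$t\mapsto t+2\operatorname{arsinh}(\rho\sinh(t/2))=(1+\rho)t\,(1+O(t^2)).$$

The iterates grow geometrically, so the sum of their squares is bounded independently of $\varepsilon$. Letting first $N\to\infty$ and then $\varepsilon\to0$, we obtain

$$I\sim\log(1/\varepsilon),\qquad\frac\#I\to\frac1{\log(1+\rho)},\qquad\frac\Phi I\to\frac1\rho+\frac12.$$

On $[-1,-\varepsilon]$ the same argument gives $\#/I\to-1/\log(1-\rho)$. Thus both coefficients of $I$ in Theorem 3.1 are optimal for every $\beta$. The example also shows that the condition $\chi\to0$ cannot be dropped from Corollary 3.6(iii), even when $I/T\to\infty$.

The difference $1/\rho+1/2-1/\log(1+\rho)$ is positive and is asymptotic to $\rho/12$ at zero, so it is at least $\rho/C$. Since $R\le1+4\rho I$, eventually $\Phi-\#\ge R/C$ on $[\varepsilon,1]$, while $\Phi-\#\to\infty$. The remainder in Theorem 3.5(b) is therefore attained up to a constant factor.

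The same family shows that both logarithms in (16) are needed. At $t=0$ we have $N=a+a^2$, so $\kappa(0)\sim N/4$. Corollary 3.6(i), applied on $[0,1]$, gives

$$\liminf_{\beta\downarrow0}\,(\#-I/\sqrt\beta)\ge\tfrac14\log r-C.$$

Thus the coefficient $1/4$ is optimal. For $N=1$ we have $\kappa(t)\sim\sqrt2\exp(-t)$ as $t\to\infty$, and the same lower limit on $[0,T]$ is at least $T/4-C$.

**Example 4.2 (constant curvature in SDP).** Consider

$$\min\ b\quad\text{s.t.}\quad\begin{pmatrix}1&a&0\\a&b&0\\0&0&a\end{pmatrix}\succeq0.$$

The central path is $a=\sqrt{\nu/2}$, $b=3\nu/2$. The map $(a,b)\mapsto(\lambda a,\lambda^2b)$ is induced by a diagonal congruence that preserves $\mathcal L$ and shifts the path. Hence $\kappa$ and $\omega$ are constants, say $\kappa_1$ and $\omega_1$. The path is not straight, so $\kappa_1>0$ by Lemma 3.9.

For the direct sum of $N$ copies,

$$\kappa=\kappa_1\sqrt N,\qquad\omega=\omega_1,\qquad\Phi=I/\sqrt\beta,\qquad\chi=O(N^{-1/4}).$$

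Thus Corollary 3.6(iii) applies at fixed $\beta$ and $T$ as $N\to\infty$.

Put $q=\sqrt{\beta/\kappa}$. The idealized algorithm takes $\lceil T/(2\operatorname{arsinh}(q/2))\rceil$ steps. Since $q\le C$, this exceeds $\Phi=T/q$ by at least $Tq/C$, and $R\le CTq$. Taking $T$ large shows that $R$ also has the right order when the curvature is spread out.

Finally, fix $\beta$ and $T$, let $N\to\infty$, and put $\gamma=\beta^2/2$. In coordinates where the current central pair is $(e,e)$, let the starting point and every corrected point be

$$x=e+\gamma Pw/\kappa,\qquad s=e+\gamma P^\perp w/\kappa.$$

This pair is strictly feasible, and it has the required gap because $\operatorname{tr}w=0$. Normalize it by $Q_{x^{-1/2}}$. The frame of Definition 3.1 then gives the same $w$, and

$$\phi=(x-e)+Q_{x^{1/2}}(s-e)=\gamma w/\kappa+O(\omega/\kappa).$$

The pair therefore lies in $\mathcal N(\beta^2)$ for large $N$. Lemma 3.8 gives $\alpha_kM\to0$ uniformly in $k$, so (17) gives $\gamma+\tau_k^2\kappa=\beta+o(1)$ for every complete step. Consequently

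$$\frac\#I\to\frac1{\sqrt{\beta-\gamma}}\ge\frac1{\sqrt\beta}+\frac{\sqrt\beta}4,\qquad I\to\infty,\qquad R\to0.$$

The term $\sqrt\beta I$ in Theorem 3.5(a) is thus necessary, and part (b) fails for arbitrary correctors.

## 5 Conclusions

We have replaced the limit theorem of [4] by a two-sided estimate that is uniform over strictly feasible symmetric cone programs, MZ directions, ranges of gaps and openings $\beta\le1/2$. Up to rounding, the number of iterations is

$$\frac1{\sqrt\beta}\int_{t_i}^{t_f}\sqrt\kappa\,dt+\frac14\log\frac{\kappa(t_i)+\beta}{\kappa(t_f)+\beta}.$$

The error is $O(R+\sqrt\beta I)$ for an arbitrary corrector and $O(R+\beta)$ for the exact or NT corrector. The examples attain the terms $R$ and $\sqrt\beta I$ up to constant factors. They also show that, at a fixed opening, the accuracy of the curvature integral depends on both the corrector and the distribution of the curvature over eigenvalues.
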